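# Iterated-Logarithm Tails of the Maximum Hessian Eigenvalue at Local Minima of the Cross-Entropy Loss in Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpness of a minimum of a neural network (NN) loss is usually measured by the maximum eigenvalue of the Hessian. For three-layer NNs with cross-entropy loss, Omae et al. expressed the Wolkowicz-Styan upper bound on this eigenvalue in closed form, and observed a long right tail among its values at critical points. However, their expression contains the parameters, which at a critical point are themselves determined by the data. This paper asks how heavy the tail of the sharpness is when the training inputs are random. For sigmoid and tanh NNs with $M\ge2$ inputs and $N\ge3$ hidden neurons, we prove that a nondegenerate local minimum of sharpness above $t$ exists with probability at least a constant times $(\log_{\lfloor N/3\rfloor}t)^{-5M}$, where $\log_k$ is the $k$-fold logarithm. A sample size linear in $N$ suffices. Conversely, for an NN with $D$ parameters, the Wolkowicz-Styan bound exceeds $t$ at some nondegenerate critical point with probability $O(1/\log_{5D+4}t)$. For fixed input dimension, the number of logarithms in the tail is therefore $\Theta(N)$. In particular, already with three neurons and Gaussian classes, the sharpness of the sharpest minimum has no finite moment of positive order.

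## I. Introduction

The curvature of the training loss at a minimum has long been studied in connection with generalization [1]. Its standard measure is the maximum Hessian eigenvalue $\lambda_1$. Omae et al. [2] applied the Wolkowicz-Styan inequality [3] to three-layer NNs and obtained a closed-form bound $\lambda_1\le\lambda_{\sup}(\boldsymbol\theta)$. They evaluated it at 353 numerically obtained critical points of a three-neuron sigmoid NN trained on two Gaussian classes. Most values were small, but a few were very large [2, Fig. 6].

The closed form associates large values with large output weights. It does not say how large these weights can be at a minimum. A dataset has only finitely many nondegenerate local minima, so their greatest sharpness is a function $\Lambda$ of the data alone. This raises a question: *for random data, how heavy is the tail of $\Lambda$?*

A power law would be the natural guess, as for the condition number of a random matrix. We show that the tail is far heavier. In the experimental setting of [2],
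$$\Pr(\Lambda>t)\ge C(\log t)^{-10}$$
for some $C>0$ and all large $t$. With enough samples, every three further neurons add another logarithm to this lower bound. The reason is that cross-entropy can convert the output weights of one group of neurons into the input weights of the next, even within a single hidden layer. We also prove an upper bound in which the number of logarithms is again linear in the width and does not depend on the sample size.

## II. Related works

Several mechanisms for unbounded sharpness are known. Dinh et al. [4] rescaled ReLU networks, and Fukumizu and Amari [5] obtained unbounded lines of critical points by duplicating neurons. Such critical points are degenerate. Martinelli et al. [6] described channels to infinity, along which the sharpness grows as the inverse square of the distance between two merging neurons. Kranz et al. [7] studied divergent gradient flows using o-minimality. These two works concern escape to infinity, whereas our minima are finite and have positive definite Hessians.

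The sequel [8] to [2] differentiates $\lambda_{\sup}$ and uses it as a regularizer. Li et al. [9] bounded the weights that a depth-two sigmoid circuit needs to represent a Boolean function. Neither result limits the size of local minima.

Closest to our setting, Sontag [10] bounded the number of functions arising at critical points of sigmoid least-squares problems with generic data. To our knowledge, the tail of the sharpness at such points has not been studied.

Our proof of nondegeneracy follows the genericity arguments of [10] and the pole argument of Fukumizu [11]. For the upper bound, it is known that every function definable in $\mathbb R_{\mathrm{an},\exp}$ is eventually below some iterate of $\exp$ [12], but this gives no count of the iterates. We obtain a count by combining Rosenlicht's use of logarithmic derivatives [13] with the valuation inequality that originates in Wilkie's work [14], [15].

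## III. Model and Loss Function

### A. 3-Layer Neural Network

As in [2], the network maps $\boldsymbol x\in\mathbb R^M$ to the probability $s(z(\boldsymbol x))$, where $s(z)=1/(1+e^{-z})$ and
$$z(\boldsymbol x)=c+\sum_{n=1}^Nv_nf(y_n(\boldsymbol x)),\qquad y_n(\boldsymbol x)=\boldsymbol w_n^\top\boldsymbol x+b_n .$$
The activation $f$ is $s$ or $\tanh$. The parameter $\boldsymbol\theta$ has $D=(M+2)N+1$ components. We call $\boldsymbol\theta$ *regular* if all $v_n$ and $\boldsymbol w_n$ are nonzero and the hyperplanes $\{y_n=0\}$ are pairwise distinct.

### B. Cross-Entropy Loss

Fix labels $q_1,\dots,q_I\in\{0,1\}$, and let $\boldsymbol X=[\boldsymbol x_1\cdots\boldsymbol x_I]$. The *margin* of sample $i$ is $(2q_i-1)z(\boldsymbol x_i)$. The loss $L$ is the sum of $\ell(m)=\log(1+e^{-m})$ over the margins.

With $\delta_i=s(z(\boldsymbol x_i))-q_i$ and $y_{in}=y_n(\boldsymbol x_i)$, we have
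$$\frac{\partial L}{\partial b_n}=\sum_i\delta_iv_nf'(y_{in}),\qquad
\frac{\partial^2L}{\partial b_n^2}=\sum_i\Big[|\delta_i|(1-|\delta_i|)v_n^2f'(y_{in})^2+\delta_iv_nf''(y_{in})\Big].\tag{1}$$
Let $\mu$ and $\sigma^2$ be the mean and variance of the eigenvalues of the Hessian $\boldsymbol H_L$. By [3] and the Cauchy-Schwarz inequality,
$$\lambda_1\le\lambda_{\sup}:=\mu+\sqrt{D-1}\,\sigma\le\sqrt{\operatorname{tr}(\boldsymbol H_L^2)}.\tag{2}$$

Throughout, distances are taken in the maximum norm, and $\exp_k$ and $\log_k$ denote $k$-fold iterates. "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [12], [16]. We use the standard finiteness and dimension properties of definable sets [17].

## IV. The Main Theorem

### A. Sharpness as a Function of the Data

A critical point is *nondegenerate* if $\det\boldsymbol H_L\ne0$. These points form a discrete definable set, so there are finitely many. Define
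$$\Lambda(\boldsymbol X)=\max\big(\{0\}\cup\{\lambda_1(\boldsymbol\theta):\boldsymbol\theta\text{ is a nondegenerate local minimum}\}\big),$$
$$\Lambda_{\sup}(\boldsymbol X)=\max\big(\{0\}\cup\{\lambda_{\sup}(\boldsymbol\theta):\boldsymbol\theta\text{ is a nondegenerate critical point}\}\big).$$
Both functions are definable, and $\Lambda\le\Lambda_{\sup}<\infty$.

### B. Tail of the Maximum Eigenvalue

**Theorem 1.** *Let $f$ be the sigmoid or tanh activation. Let $\boldsymbol X$ have a bounded density, with $\mathbb E\|\boldsymbol X\|<\infty$.*

*(i) For all $M,N,I$ and all labels, there is $C_1$ such that, for all large $t$,*
$$\Pr(\Lambda_{\sup}>t)\le\frac{C_1}{\log_{5D+4}t}.\tag{3}$$

*(ii) For each $M\ge2$ there is a constant $A_M$ with the following property. Let $N\ge3$ and $K=\lfloor N/3\rfloor$, and let each class have at least $A_MN$ samples. Suppose that the density is bounded away from zero on $U^I$ for some open ball $U\subset\mathbb R^M$. Then there is $C_2>0$ such that, for all large $t$,*
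$$\Pr(\Lambda>t)\ge\frac{C_2}{(\log_Kt)^{5M}}.\tag{4}$$
*For $M=2$ and $N=3$, it suffices that each class has 16 samples.*

*Proof.* See Appendix B-H. ∎

The experiment in [2] has $M=2$, $N=3$ and 25 Gaussian samples per class, so both parts apply to it. Eq. (4) implies $\mathbb E[\Lambda^r]=\infty$ for every $r>0$.

## V. Key Ingredients for the Main Theorem

In Sections V-A to V-D we take $f=s$. Appendix A transfers the conclusions to tanh. The numbers $M,N,I$ are fixed, and the meaning of "large" may depend on them.

### A. A Rigid Block of Three Neurons

Define three linear forms in the first two coordinates of $\boldsymbol x$:
$$\kappa_1(\boldsymbol x)=x_1,\qquad\kappa_2(\boldsymbol x)=x_2,\qquad\kappa_3(\boldsymbol x)=4x_1-x_2.$$
A *shape* $\omega$ consists of three affine functions $u_1,u_2,u_3$ on $\mathbb R^M$ and three numbers $a_1,a_2,a_3$. The *block* with shape $\omega$ and scale $T>0$ is
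$$G=G_1-G_2-G_3,\qquad G_n(\boldsymbol x)=e^{Ta_n}s(Tu_n(\boldsymbol x)).$$

Let $\tau$ be the coefficient of $x_1$ in $u_1$, and put $\alpha=a_1-1000\tau$. Let $d(\omega)$ be the largest absolute value among the numbers $a_n-a_1$ and the coefficients of $u_n-\tau\kappa_n$, constant terms included. With $\eta=10^{-9}/M$, define
$$\Omega=\{\omega:\ 0.9\le\tau\le3,\ \ -2\le\alpha\le0.5,\ \ d(\omega)\le\eta\}.$$
In suitable linear coordinates, $\Omega$ is a compact box of full dimension. The *reference shape* $\omega^\circ(\alpha_0)$ is
$$u_n=2\kappa_n,\qquad a_1=2000+\alpha_0,\qquad a_2=a_3=a_1+T^{-1}\log\tfrac23 .$$
It lies in $\Omega$ when $|\alpha_0|\le0.1$ and $T$ is large.

A *site* is a point whose first two coordinates are once or twice one of the vectors
$$\text{type A: }(0,1),(0,-1);\qquad\text{type B: }(1,0),(1,4);\qquad\text{type C: }(-1,-1),(-1,-3),$$
and whose other coordinates form the zero vector or a standard unit vector. There are $12(M-1)$ sites. The signs of $G$ near the sites confine every coordinate of $\omega$ except $\tau$ and $\alpha$.

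**Proposition 1.** *There is $\varepsilon\in(0,10^{-8})$ such that the following hold for all large $T$.*

*(a) Let $\omega\in\Omega$. Suppose that each site $\boldsymbol p$ has points $\boldsymbol p^\pm$ within $3\varepsilon$ of it with $G(\boldsymbol p^+)\ge-T^{20}$ and $G(\boldsymbol p^-)\le T^{20}$. Then $d(\omega)<\eta$.*

*(b) Within $3\varepsilon$ of each site there are two cubes $Q^\pm$, independent of $T$, such that $\pm G\ge e^{1000T}$ on $Q^\pm$ whenever $\omega=\omega^\circ(\alpha_0)$ with $|\alpha_0|\le0.1$.*

*Proof.* See Appendix B-A. ∎

### B. The Training Data

Let $B=[-2000,2000]^M$, and define
$$\Phi(\boldsymbol x)=\Big(-1040-\frac{x_1}{1000},\ -1090-\frac{x_1}{500}-\frac{x_2}{50},\ x_3,\dots,x_M\Big).$$
Then $\Phi(B)\subset B$. We call $\Phi^k(\boldsymbol x)$ the *stage-$k$ coordinates* of $\boldsymbol x$.

Put $h_n=1000+\min(0,\kappa_n)$. The following table defines three points $\boldsymbol g_j$, whose omitted coordinates are zero, and lists the values of $h_n$ that we need.

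| Point | $h_1$ | $h_2$ | $h_3$ |
|---|---|---|---|
| $\boldsymbol g_1=(-1005,-1006)$ | $-5$ | $-6$ | $-2014$ |
| $\boldsymbol g_2=(-1002,-1001)$ | $-2$ | $-1$ | $-2007$ |
| $\boldsymbol g_3=(-1000,-1006)$ | $0$ | $-6$ | $-1994$ |
| $\Phi^{-1}\boldsymbol g_1=(-35000,-700)$ | $-34000$ | $300$ | $-138300$ |
| $\Phi^{-1}\boldsymbol g_2=(-38000,-650)$ | $-37000$ | $350$ | $-150350$ |
| $\Phi^{-1}\boldsymbol g_3=(-40000,-200)$ | $-39000$ | $800$ | $-158800$ |
| any point of $\Phi(B)$ | $\le-38$ | $\le-46$ | $\le-2018$ |

We use $K$ blocks. The bias $c$ and the remaining $N-3K\le2$ neurons form the *seed* network $z^{(0)}$. Its parameter $\vartheta$ has dimension $D_0=D-3(M+2)K$.

**Proposition 2.** *There are a labelled family of at least $2D_0$ seed points in the interior of $B$ and a closed ball $\mathcal K$ with center $\vartheta^\circ$, depending only on $M$ and $N-3K$, such that:*

- *Every $\vartheta\in\mathcal K$ is regular, its hyperplanes meet $B$, and $z^{(0)}<0$ everywhere.*
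- *If $F(\vartheta)$ is the loss of $z^{(0)}$ on the seed points and on $\Phi^{-1}\boldsymbol g_2$ with label 0, then $\vartheta^\circ$ is the unique minimizer of $F$ on $\mathcal K$.*

*If $N=3K$, one seed point of each label suffices.*

*Proof.* See Appendix B-B. ∎

Set $\beta=-z^{(0)}(\Phi^{-1}\boldsymbol g_3;\vartheta^\circ)>0$, and define $\beta'>0$ by $\beta e^{2\beta'}=\beta+\log2$. For small $\rho\in(0,\varepsilon]$ and large $T_1$, let $\mathcal X(T_1)$ be the set of datasets consisting of the following groups. Positions in $\mathcal D_k$ are given in stage-$k$ coordinates, and all of them lie in $B$.

1. $\mathcal D_0$ consists of the seed points, each displaced by at most $\rho$.
2. For $1\le k\le K$, $\mathcal D_k$ has a sample of label 1 in each $Q^+$ and a sample of label 0 in each $Q^-$. These are its *pattern samples*.
3. For $2\le k\le K$, $\mathcal D_k$ also has three *anchors* of label 0. The $j$-th lies within $\varepsilon$ of $\boldsymbol g_j$.
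4. $\mathcal D_1$ also has one anchor of label 0 within $\rho$ of $\boldsymbol g_2$, and a *cluster* of five samples. Two of these, labelled $1,0$, lie within $\rho/T_1$ of $\boldsymbol g_3$. Three, labelled $1,1,0$, lie within $\rho/T_1$ of $\boldsymbol g_3+(\beta'/T_1,0,\dots,0)$.

This uses at most $A_MN$ samples of each class for a suitable $A_M$, and exactly 16 of each when $M=2$ and $N=3$. Any remaining samples become additional pattern samples of $\mathcal D_1$, in cubes matching their labels. Only the five cluster samples are subject to conditions that depend on $T_1$.

### C. A Local Minimum of Tower-Exponential Sharpness

Given $(\vartheta,\omega_1,\dots,\omega_K)\in\mathcal K\times\Omega^K$, define recursively
$$z^{(k)}=z^{(k-1)}+G_{T_k,\omega_k}\circ\Phi^k,\qquad T_{k+1}=-\tfrac14z^{(k)}(\text{second anchor of }\mathcal D_{k+1}).\tag{5}$$
The full network is $z^{(K)}$. The next three propositions hold for a suitable $\rho$, all large $T_1$, and every $\boldsymbol X\in\mathcal X(T_1)$.

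**Proposition 3.** *For $1\le k\le K$, we have $\sup|z^{(k-1)}|\le T_k^{20}$. For $k\ge2$, the margins $m_1,m_2,m_3$ of the anchors of $\mathcal D_k$ under $z^{(k-1)}$ satisfy*
$$e^{260T_{k-1}}\le m_1\le T_k/100,\qquad m_2=4T_k,\qquad m_3\ge20T_k,\tag{6}$$
*and $T_k\ge e^{300T_{k-1}}$.*

*Proof.* See Appendix B-C. ∎

To see why such scales can persist at a minimum, note that block $k$ changes the loss of its first two anchors by roughly
$$e^{(\alpha-5\tau)T_k}-e^{(\alpha-\tau-4)T_k}.$$
This is smallest near $\tau=1$. It also pushes $\alpha$ upward until the third anchor stops it. The input weights of block $k$ are thus tied to a margin created by block $k-1$, and its output weights are exponentially larger. The precise statement is as follows.

**Proposition 4.** *Every minimizer of $L$ over $\mathcal K\times\Omega^K$ gives a regular local minimum of $L$ on $\mathbb R^D$, at which all pattern samples of $\mathcal D_K$ have positive margin.*

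*Proof.* See Appendix B-D. ∎

**Proposition 5.** *At such a minimum, some hidden bias $b$ satisfies*
$$\lambda_1\ge\frac{\partial^2L}{\partial b^2}>e^{T_K}\ge\exp_K(T_1).$$

*Proof.* See Appendix B-E. ∎

### D. Nondegeneracy

**Proposition 6.** *If $I\ge2D$, then for almost every $\boldsymbol X$ all regular critical points are nondegenerate.*

*Proof.* See Appendix B-F. ∎

### E. A Limit on the Height of the Tower

**Proposition 7.** *For either activation and all large $\xi$, every axis-parallel cube of side $\xi^{-MI}$ in $[-\xi,\xi]^{M\times I}$ contains a point at which $\Lambda_{\sup}\le\exp_{5D+4}(\xi)$.*

*Proof.* See Appendix B-G. ∎

## VI. Discussion

One might try to eliminate the parameters from the bound of [2] by using the equation $\nabla L=0$. The goal would be a bound in terms of the inner products of the samples, perhaps with inverse Gram determinants to measure general position. No such formula with a fixed number of nested exponentials can serve all widths.

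**Proposition 8.** *Let $M$, $N$ and the labels be as in Theorem 1(ii), and let $j<K$. For every rational function $R$, the inequality $\Lambda(\boldsymbol X)\le\exp_j(|R(\boldsymbol X)|)$ fails on a subset of $[0,1]^{M\times I}$ of positive measure.*

*Proof.* See Appendix B-I. ∎

Omae et al. recommend penalizing the output weights. Any positive amount of this penalty removes the heavy tail. At a critical point of $L+\frac\gamma2\sum_nv_n^2$, we have $\gamma v_n=-\sum_i\delta_if(y_{in})$, so $|v_n|\le I/\gamma$. Since $f,f',f''$ are bounded, every Hessian entry is then $O(1+\|\boldsymbol X\|^2)$. For Gaussian classes, the sharpness of the sharpest minimum therefore has all moments when $\gamma>0$. Under the hypotheses of Theorem 1(ii), it has none when $\gamma=0$.

Theorem 1 concerns the sharpest minimum as the data vary. It does not estimate how often gradient descent reaches that minimum, and the constant $C_2$ supplied by the proof is extremely small. It should therefore not be read as a fit to the histogram in [2], where the initialization varies.

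## VII. Conclusion

We bounded the tail of the sharpness at nondegenerate local minima of three-layer sigmoid and tanh NNs from both sides. For fixed $M\ge2$, both bounds are negative powers of a $\Theta(N)$-fold logarithm. The exact number of logarithms remains open, as do the true tails for $M=1$, for $N\le2$, and for the SoftPlus and GELU activations.

## Appendix A: Activation Functions

The sigmoid satisfies
$$\tfrac12e^{\min(0,y)}\le s(y)\le e^{\min(0,y)},\qquad\tfrac14e^{-|y|}\le s'(y)\le e^{-|y|},\qquad|s''|\le s'.$$
Let $\omega\in\Omega$, $\|\boldsymbol p\|\le10^5$ and $\|\boldsymbol x-\boldsymbol p\|\le10^{-4}$. Then
$$|u_n(\boldsymbol x)-\tau\kappa_n(\boldsymbol p)|\le\eta(1+M\|\boldsymbol x\|)+15\cdot10^{-4}<0.002.\tag{7}$$
In exponents, $a\pm b$ denotes a number in $[a-b,a+b]$. For large $T$, Eq. (7) gives
$$G_n(\boldsymbol x)=e^{(\alpha+\tau h_n(\boldsymbol p)\pm0.01)T},\qquad
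e^{Ta_n}s'(Tu_n(\boldsymbol x))=e^{(\alpha+\tau(1000-|\kappa_n(\boldsymbol p)|)\pm0.01)T}.\tag{8}$$
In particular, the table gives $|G|\le e^{-30T}$ on $\Phi(B)$. Since $\Phi(B)\subset B$, this bound applies to block $k$ at every sample of $\mathcal D_0,\dots,\mathcal D_{k-1}$.

The identity $\tanh y=2s(2y)-1$ gives an invertible linear change of parameters between the two activations. It preserves nondegenerate local minima. Passing from sigmoid to tanh multiplies each $\partial^2L/\partial b_n^2$ by 4.

**Lemma 1.** *Let $f=s$, let $\boldsymbol\theta$ be regular, and let $\boldsymbol\zeta\ne0$. Then $g(\boldsymbol x)=\boldsymbol\zeta^\top\nabla_{\boldsymbol\theta}z(\boldsymbol x)$ is not identically zero. If $N\ge1$ and $q\in\{0,1\}$, then $(s(z)-q)g$ is not constant in $\boldsymbol x$.*

*Proof.* Write
$$g=\zeta_0+\sum_n\big[\zeta_ns(y_n)+v_n\phi_ns'(y_n)\big],$$
where the coefficients of the affine functions $\phi_n$ are the remaining components of $\boldsymbol\zeta$.

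Restrict to a line that crosses the $N$ hyperplanes transversally at distinct points, and complexify its parameter. Each $s(y_n)$ has infinitely many simple poles, whose real part is its crossing point. Different neurons therefore have disjoint poles.

If $g\equiv0$, the double poles of $s'(y_n)$ force $\phi_n=0$ on the line. The simple poles then force $\zeta_n=0$, and so $\zeta_0=0$. Such lines cover an open set, hence $\boldsymbol\zeta=0$, a contradiction.

Suppose that $(s(z)-q)g$ equals a constant $C$. Since $s(z)\ne q$ and $g\not\equiv0$, we have $C\ne0$. On a line as above, $s(z)=q+C/g$ extends meromorphically to $\mathbb C$, and hence so does $e^{-z}=1/s(z)-1$. But $z$ has a pole, at which $e^{-z}$ has an essential singularity. ∎

## Appendix B: Proofs

### A. Proof for Proposition 1

**(a)** Suppose that no $\varepsilon$ works. Then there is a sequence of counterexamples with $\varepsilon\to0$, $T\to\infty$ and $d(\omega)=\eta$. Pass to a subsequence with $\omega\to\bar\omega$, and denote limits by bars. We show that $d(\bar\omega)=0$, which is a contradiction.

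Put $r_n=s(Tu_n)$ and $c_n=e^{T(a_n-a_1)}\in[e^{-\eta T},e^{\eta T}]$. Since $a_1\ge898$, the function $r_1-c_2r_2-c_3r_3$ is at least $-e^{-100T}$ at $\boldsymbol p^+$ and at most $e^{-100T}$ at $\boldsymbol p^-$. By Eq. (7), $r_n(\boldsymbol p^\pm)$ is within $e^{-0.89T}$ of 1 if $\kappa_n(\boldsymbol p)\ge1$, and within $e^{-0.89T}$ of 0 if $\kappa_n(\boldsymbol p)\le-1$.

At the sites generated by $(0,1)$, it follows that
$$r_1(\boldsymbol p^+)\ge c_2-e^{-T/2},\qquad r_1(\boldsymbol p^-)\le c_2+e^{-T/2}.\tag{9}$$
At those generated by $(1,0)$,
$$c_2r_2(\boldsymbol p^+)\le1-c_3+e^{-T/2},\qquad c_2r_2(\boldsymbol p^-)\ge1-c_3-e^{-T/2}.\tag{10}$$
At those generated by $(-1,-1)$, both $u_1$ and $u_2$ are negative, and $c_3r_3+e^{-100T}$ is negligible relative to $r_1$ and $c_2r_2$. Taking $T^{-1}\log$ in the two inequalities gives
$$\bar a_1+\bar u_1(\boldsymbol p)=\bar a_2+\bar u_2(\boldsymbol p).\tag{11}$$
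The sites generated by $(0,-1)$, $(1,4)$ and $(-1,-3)$ give Eqs. (9)–(11) with indices 2 and 3 exchanged.

For any two sites $\boldsymbol p,\tilde{\boldsymbol p}$ generated by $(0,1)$, Eq. (9) yields $r_1(\boldsymbol p^-)\le r_1(\tilde{\boldsymbol p}^+)+2e^{-T/2}$. Both arguments of $s$ lie in $[-0.002T,0.002T]$, where $s'\ge e^{-0.002T}/4$. Thus $\bar u_1(\boldsymbol p)\le\bar u_1(\tilde{\boldsymbol p})$, and by symmetry $\bar u_1$ is constant on these sites. They affinely span $\{\kappa_1=0\}$.

The same argument applies to Eq. (10) and its counterpart. Hence $\bar u_n=\tau_n\kappa_n+\bar b_n$ for some numbers $\tau_n,\bar b_n$. Using Eq. (11) and its counterpart at both multiples, we find that $\tau_n$ and $\bar a_n+\bar b_n$ do not depend on $n$.

Taking $T^{-1}\log$ in Eq. (9) and its counterpart gives
$$\min(0,\bar b_1)=\bar a_2-\bar a_1=\bar a_3-\bar a_1.$$
The second inequality of Eq. (10) gives $c_2+c_3\ge1-o(1)$, so this common value is zero. Therefore all $\bar a_n$ coincide, and all $\bar b_n$ equal one number $\bar b\ge0$.

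If $\bar b>0$, the second inequality of Eq. (9) and its counterpart give $c_2,c_3\ge1-o(1)$. Also $r_2(\boldsymbol p^+)\to1$ at the sites generated by $(1,0)$. This violates the first inequality of Eq. (10). Hence $\bar b=0$ and $d(\bar\omega)=0$.

**(b)** Fix $\varepsilon$ from (a). Take the cubes of radius $\varepsilon/100$ centered at $\boldsymbol p+\varepsilon(1,2,0,\dots,0)$ and $\boldsymbol p-\varepsilon(1,2,0,\dots,0)$. On them, $(\kappa_1,\kappa_2,\kappa_3)$ differs from its value at $\boldsymbol p$ by $\varepsilon(1,2,2)$ and $-\varepsilon(1,2,2)$ respectively, up to an error of $\varepsilon/20$. For the reference shape,
$$e^{-Ta_1}G=s(2T\kappa_1)-\tfrac23s(2T\kappa_2)-\tfrac23s(2T\kappa_3).$$
On the two cubes, this tends uniformly to $\frac13$ and $-\frac23$ for type A, and to $-\frac13$ and $\frac13$ for type B. For type C, a negative term dominates on the first cube and the positive term dominates on the second. In both cases the absolute value is at least $e^{-5T}$. Name the cubes $Q^\pm$ according to these signs, and use $a_1\ge1999$. ∎

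### B. Proof for Proposition 2

Let $\mathcal U$ be the nonempty open set of regular seed parameters whose hyperplanes meet the interior of $B$ and for which $c<-\sum|v_n|$. Fix $\vartheta\in\mathcal U$. By Lemma 1 and analyticity, there are $D_0$ interior points of $B$ at which the gradients $\nabla_\vartheta z^{(0)}$ are linearly independent. The logits at these points are thus local coordinates for $\vartheta$.

After a small change of $\vartheta$, the $D_0$ predicted probabilities are rational. At each point, place samples whose frequency of label 1 equals the prediction. This takes at least two samples per point. Their loss $F_0$ has a nondegenerate local minimum at $\vartheta$.

Let $F_1$ be the loss at $\Phi^{-1}\boldsymbol g_2$ with label 0. By the implicit function theorem, $F_0+F_1/j$ has a nondegenerate local minimum $\vartheta^\circ\in\mathcal U$ for a large integer $j$. Repeat every seed sample $j$ times and take $\mathcal K$ small.

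If $N=3K$, one sample of each label gives $F(c)=\ell(c)+2\ell(-c)$, whose unique minimizer is $-\log2$. ∎

### C. Proof for Proposition 3

The seed is uniformly bounded, so $\sup|z^{(0)}|\le T_1^{20}$. Assume that $\sup|z^{(k-1)}|\le T_k^{20}$ with $k<K$.

The map $\Phi^{-1}$ is 1000-Lipschitz. In stage-$k$ coordinates, the anchors of $\mathcal D_{k+1}$ therefore lie within $10^{-5}$ of the points $\Phi^{-1}\boldsymbol g_j$. By Eq. (8) and the table, $G_2$ dominates $G_1$, $G_3$ and $z^{(k-1)}$ there. The three margins are thus
$$e^{(\alpha+300\tau\pm0.02)T_k},\qquad e^{(\alpha+350\tau\pm0.02)T_k},\qquad e^{(\alpha+800\tau\pm0.02)T_k}.$$
Since $\tau\ge0.9$ and $\alpha\ge-2$, we obtain Eq. (6) for $k+1$ and $T_{k+1}\ge e^{300T_k}$. Finally,
$$\sup|z^{(k)}|\le T_k^{20}+3e^{3001T_k}\le T_{k+1}^{20}.\qquad∎$$

### D. Proof for Proposition 4

Let $L_k$ be the loss of $z^{(k)}$ on $\mathcal D_0\cup\dots\cup\mathcal D_k$. Call stage $k$ *bad* if $\omega_k\in\partial\Omega$, or if a pattern sample of $\mathcal D_k$ has nonpositive margin under $z^{(k)}$. Stage 1 is also bad if $\vartheta\in\partial\mathcal K$.

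To *reset* stage $k\ge2$ is to replace $\omega_k$ by $\omega^\circ(-0.1)$. To reset stage 1 is to replace $(\vartheta,\omega_1)$ by $(\vartheta^\circ,\omega^\circ(T_1^{-1}\log\beta))$. Let $L_k^\circ$ be the value of $L_k$ after resetting stage $k$.

**Lemma 2.** *For a suitable $\rho$ and all large $T_1$, a bad stage 1 has $L_1\ge L_1^\circ+e^{-7T_1}$.*

*Proof.* Otherwise there is a sequence of datasets and bad stages with $\rho\to0$, $T=T_1\to\infty$ and $L_1\le L_1^\circ+o(1)$.

By Eq. (8), $G=o(1)$ at the seed samples. The same holds at the anchor, since $\alpha-\tau\le-0.4$. These samples contribute $F(\vartheta)+o(1)$.

On the cluster, $G_2$ and $G_3$ are $o(1)$. With $A=G_1(\boldsymbol g_3)$, the logits of the pair and of the triple are, respectively,
$$z^{(0)}(\Phi^{-1}\boldsymbol g_3)+A(1+o(1))+o(1),\qquad z^{(0)}(\Phi^{-1}\boldsymbol g_3)+Ae^{\tau\beta'}(1+o(1))+o(1).$$
The function $\ell(z)+\ell(-z)$ has its unique minimum at $0$, and $2\ell(z)+\ell(-z)$ has its unique minimum at $\log2$. Both are coercive, and their minimum values sum to $3\log3$. After the reset, the cluster logits tend to $0$ and $\log2$, and the pattern losses tend to zero by Proposition 1(b). Hence
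$$L_1^\circ\to F(\vartheta^\circ)+3\log3.$$

Along the bad sequence, $A$ is bounded, because the pair contains a sample of label 0. The logits within the pair, and those within the triple, thus agree up to $o(1)$. Since $L_1\le L_1^\circ+o(1)$, each part of $L_1$ must approach its own infimum. Therefore the pattern losses tend to zero, and
$$\vartheta\to\vartheta^\circ,\qquad A\to\beta,\qquad Ae^{\tau\beta'}\to\beta+\log2.$$
It follows that $\tau\to2$, and Eq. (8) gives $|\alpha|\le0.02$ eventually. The pattern margins are eventually positive, so Propositions 1(a) and 3 give $d(\omega_1)<\eta$. Stage 1 is then not bad, a contradiction. ∎

**Lemma 3.** *For $k\ge2$,*
$$L_k\ge L_{k-1}-e^{-4T_k},\qquad L_k^\circ\le L_{k-1}+3\exp(-e^{260T_{k-1}}).\tag{12}$$
*If stage $k$ is bad, then $L_k\ge L_k^\circ+e^{-7T_k}$.*

*Proof.* Put $T=T_k$ and $S=L_{k-1}+\sum_j\ell(m_j)$. By Eq. (8), the values of $G$ at the three anchors are
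$$e^{(\alpha-5\tau\pm0.02)T},\qquad-e^{(\alpha-\tau\pm0.02)T},\qquad e^{(\alpha\pm0.02)T}.$$
The first two have absolute value below 1. The anchors have label 0, so their losses change by $\Delta_1,-\Delta_2,\Delta_3$, with every $\Delta_j>0$. The mean value theorem, the identity $|\ell'(m)|=s(-m)$ and Eq. (6) give
$$\Delta_1=e^{(\alpha-5\tau\pm0.04)T},\qquad\Delta_2=e^{(\alpha-\tau-4\pm0.04)T}.$$
Let $P\ge0$ be the loss of the pattern samples of $\mathcal D_k$. Since $\ell$ is 1-Lipschitz and $|G|\le e^{-30T}$ at all earlier samples,
$$\big|L_k-(S+\Delta_1-\Delta_2+\Delta_3+P)\big|\le Ie^{-30T}.$$
As $\Delta_2\le e^{-4.36T}$, the first part of Eq. (12) follows.

After the reset, $\tau=2$ and $\alpha=-0.1$. Then $\Delta_1\le e^{-10T}$, $\Delta_2\ge e^{-6.14T}$ and $\Delta_3\le\ell(20T-1)$. Also $P\le Ie^{-30T}$ by Propositions 1(b) and 3. Hence
$$L_k^\circ\le S-e^{-6.2T}.\tag{13}$$
Together with Eq. (6), this proves the second part of Eq. (12).

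Now let stage $k$ be bad. There are four cases.

- A pattern margin is nonpositive. Then $P\ge\log2>\Delta_2$. By Propositions 1(a) and 3, this case includes $d(\omega_k)=\eta$.
- $\alpha=0.5$. At the third anchor, $G\ge e^{0.48T}>T^{20}\ge m_3$. Thus $\Delta_3\ge\log2-\ell(m_3)>\Delta_2$.
- $\tau=0.9$. Then $\Delta_1\ge e^{(\alpha-4.54)T}>e^{(\alpha-4.86)T}\ge\Delta_2$.
- $\tau=3$ or $\alpha=-2$. Then $\Delta_2\le e^{-6.46T}$.

In every case $L_k\ge S-e^{-6.4T}$. Comparison with Eq. (13) finishes the proof. ∎

By Proposition 3, Eq. (5) defines a continuous map from the compact set $\mathcal K\times\Omega^K$ to $\mathbb R^D$. Take a minimizer of $L=L_K$, and suppose that its stage $k$ is bad. Reset stages $k,\dots,K$ in order, recomputing the scales. This leaves $T_k$ unchanged.

By Eq. (12) and the growth of the scales, the old loss is at least $L_k-e^{-10T_k}$, and the new loss is at most $L_k^\circ+e^{-10T_k}$. By Lemma 2 or 3, the new loss is smaller. This contradiction shows that no stage is bad. In particular, the minimizer is interior and the pattern margins of $\mathcal D_K$ are positive.

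The map to $\mathbb R^D$ is injective, because the earlier stages determine $T_k$, and then the weights of block $k$ determine $\omega_k$. Its domain has dimension $D$. By invariance of domain it is open on the interior, so the minimizer gives a local minimum on $\mathbb R^D$.

It remains to check regularity. All output weights are nonzero. In stage-$k$ coordinates, the three hyperplanes of block $k$ are pairwise nonparallel and meet $B$. By Eq. (7) they miss $\Phi(B)$, whereas every earlier hyperplane meets $\Phi(B)$. ∎

### E. Proof for Proposition 5

Let $b$ be the bias of the second neuron of block $K$. Put $T=T_K$ and use stage-$K$ coordinates. Define
$$J_i=e^{Ta_2}s'(Tu_2(\boldsymbol x_i)),\qquad\varphi_i=|\delta_i|J_i.$$
By Eq. (1), $\partial L/\partial b=0$ is a signed sum of the $\varphi_i$.

Consider the anchor of $\mathcal D_K$ near $\boldsymbol g_2$. Its margin is at most $4T+1$ if $K\ge2$, and is bounded if $K=1$. By Eq. (8), it has
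$$\varphi_i\ge e^{(\alpha-\tau-4.02)T}.$$
Every other sample that is not a pattern sample of $\mathcal D_K$ lies near $\boldsymbol g_1$, near $\boldsymbol g_3$, or in $\Phi(B)$. It therefore has $\varphi_i\le e^{(\alpha-6\tau+0.01)T}$. Since $5\tau\ge4.5$, these terms sum to less than half of the anchor's term. The pattern samples of $\mathcal D_K$ must cancel the rest, so
$$\sum_{\text{pattern}}\varphi_i\ge\tfrac12e^{(\alpha-\tau-4.02)T}\ge e^{-10T}.$$

Every site has $|\kappa_2|\le8$. These pattern samples thus have $J_i\ge e^{(\alpha+992\tau-0.01)T}\ge e^{890T}$. They also have $|\delta_i|\le\frac12$ by Proposition 4. All other samples have $\varphi_i\le J_i\le1$. From Eq. (1) and $|s''|\le s'$,
$$\frac{\partial^2L}{\partial b^2}\ge\sum_i\varphi_i\big((1-|\delta_i|)J_i-1\big)\ge e^{-10T}\big(\tfrac12e^{890T}-1\big)-I>e^T.$$
A diagonal entry of the Hessian is at most $\lambda_1$, and Proposition 3 gives $e^{T_K}\ge\exp_K(T_1)$. ∎

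### F. Proof for Proposition 6

For regular $\boldsymbol\theta$ and a unit vector $\boldsymbol\zeta$, put
$$\psi_q(\boldsymbol x)=(s(z(\boldsymbol x))-q)\,\boldsymbol\zeta^\top\nabla_{\boldsymbol\theta}z(\boldsymbol x),$$
so that $\boldsymbol\zeta^\top\nabla_{\boldsymbol\theta}L=\sum_i\psi_{q_i}(\boldsymbol x_i)$. By Lemma 1 and analyticity, the definable set $\{\nabla_{\boldsymbol x}\psi_q=0\}$ has dimension at most $M-1$.

The triples $(\boldsymbol\theta,\boldsymbol\zeta,\boldsymbol X)$ with $\nabla_{\boldsymbol x}\psi_{q_i}(\boldsymbol x_i)=0$ for all $i$ therefore form a definable set of dimension at most
$$2D-1+I(M-1)<MI.$$
The closure $Z$ of its projection to the data space is a null set. For $\boldsymbol X\notin Z$ and regular $\boldsymbol\theta$, no nonzero $\boldsymbol\zeta$ annihilates $\partial_{\boldsymbol X}\nabla_{\boldsymbol\theta}L$. Hence $(\boldsymbol\theta,\boldsymbol X)\mapsto\nabla_{\boldsymbol\theta}L$ is a submersion on this open set. By the parametric transversality theorem, for almost every $\boldsymbol X$ the Hessian is invertible at every regular zero of $\nabla_{\boldsymbol\theta}L$. ∎

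### G. Proof for Proposition 7

We use the ordered differential field $\mathbb T$ of logarithmic-exponential series in an infinitely large variable $\xi$. For $a,b\in\mathbb T$, write $a\prec b$ if $a/b$ is infinitesimal. Write $a\asymp b$ if $|a/b|$ lies between two positive reals. We need three published facts.

**(T1)** [18], [19], [20]. The field $\mathbb T$ is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$. Its elements are formal sums of real multiples of monomials, and it is closed under truncation. Each element is built in finitely many steps from some $\log_m\xi$. The monomials at each step have the form $(\log_m\xi)^re^g$, where $r\in\mathbb R$ and $g$ is zero or a series from the previous step whose monomials all exceed 1.

The derivation acts termwise, vanishes on $\mathbb R$, and satisfies $\xi'=1$ and $(e^a)'=a'e^a$. For nonzero $a,b\not\asymp1$, the relation $a\prec b$ implies $a'\prec b'$.

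**(T2)** [21], [20]. Every infinite $a\in\mathbb T$ has an integer *level* $l$, defined by $\log_{j+l}|a|\sim\log_j\xi$ for all large $j$. The level is nondecreasing in $|a|$, drops by one under $\log$, and depends only on the $\asymp$-class of $\log|a|$.

**(T3)** [16], [15]. Call a subfield $E\supset\mathbb R$ *closed* if it is closed under restricted analytic functions and roots of positive elements. Its value group $\Gamma(E)=E^\times/\asymp$ is a $\mathbb Q$-vector space. Write $E\langle\cdots\rangle$ for the generated closed subfield. The valuation inequality states that
$$\dim_{\mathbb Q}\Gamma(E\langle a_1,\dots,a_r\rangle)/\Gamma(E)\le r.$$

A closed field contains the exponential of each of its bounded elements, and the logarithm of each of its positive elements $a\asymp1$.

For $S\subset\mathbb T$, let $\nu(S)$ be the number of positive levels that occur in $S$. For $\mathbb Q$-subspaces $S,V$ and a subfield $E$,
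$$\nu(S+V)\le\nu(S)+\dim V,\qquad\nu(E)\le1+\nu(\log E^{>0}).\tag{14}$$
The first inequality holds because elements of distinct positive levels not occurring in $S$ are linearly independent modulo $S$. The second follows from (T2). Adding a bounded element does not change a positive level.

*Step 1: a field for the data.* Let $\mathfrak M$ be the group of monomials lying between $\xi^{-j}$ and $\xi^j$ for some $j\in\mathbb N$. Let $\Bbbk$ consist of the series supported in $\mathfrak M$. Taylor expansion shows that $\Bbbk$ is a closed field, and clearly $\nu(\Bbbk)=0$.

If $\mathfrak m=(\log_m\xi)^re^g\in\mathfrak M$, then $|g|\le\xi$. Hence $g$ and $\log\mathfrak m$ belong to $\Bbbk$, and so $\log\Bbbk^{>0}\subset\Bbbk$. Moreover,
$$\mathfrak m'=\mathfrak m\Big(g'+\frac r{\xi\log\xi\cdots\log_m\xi}\Big).$$
Induction on the steps in (T1) shows that $\Bbbk$ is closed under differentiation.

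*Step 2: counting levels.* Call a closed field $E$ *admissible* if $\log E^{>0}\subset E+V$ for some $\mathbb Q$-space $V$ of dimension at most $D$.

For $\boldsymbol\theta\in\mathbb T^D$, put $E_0=\Bbbk\langle\boldsymbol\theta\rangle$. By (T3), there are positive $g_1,\dots,g_D\in E_0$ such that every positive element of $E_0$ has the form $a\,u\prod_jg_j^{r_j}$, with $a\in\Bbbk^{>0}$, $u\in E_0$, $u\asymp1$ and $r_j\in\mathbb Q$. Taking logarithms and using Eq. (14), we see that $E_0$ is admissible and $\nu(E_0)\le D+1$.

**Lemma 4.** *If $E$ is admissible and $Y\subset E$ is finite, there is an admissible $\tilde E\supset E\cup e^Y$ with $\nu(\tilde E)\le\nu(E)+2D+1$.*

*Proof.* Split the $\mathbb Q$-span of $Y$ as $Y_0\oplus Y_1$, where $Y_0$ consists of those $y$ with $e^y\asymp a$ for some $a\in E$. The exponentials of a basis of $Y_1$ have independent values modulo $\Gamma(E)$. By (T3), these values and $\Gamma(E)$ span $\Gamma(E\langle e^{Y_1}\rangle)$.

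Put $\tilde E=E\langle e^{Y_1},V\rangle$. If $y\in Y_0$ and $e^y\asymp a\in E^{>0}$, then $y-\log a$ is a bounded element of $\tilde E$. Hence $e^y\in\tilde E$, and so $e^Y\subset\tilde E$.

Apply (T3) to a basis of $V$. There are positive $g_1,\dots,g_D\in\tilde E$ such that every positive element of $\tilde E$ has the form $a\,e^yu\prod_jg_j^{r_j}$, with $a\in E^{>0}$, $y\in Y_1$, $u\in\tilde E$, $u\asymp1$ and $r_j\in\mathbb Q$. Let $\tilde V$ be the span of the $\log g_j$. Then
$$\log\tilde E^{>0}\subset E+V+\tilde V+\{\text{bounded elements of }\tilde E\}.$$
Since $E+V\subset\tilde E$, the field $\tilde E$ is admissible. Eq. (14) gives the bound on $\nu(\tilde E)$. ∎

*Step 3: there are no gaps between levels.* Let $\boldsymbol X$ have entries in $\Bbbk$, and let $\boldsymbol\theta\in\mathbb T^D$ be a nondegenerate critical point. Let $\mathbb F$ be the field generated over $\Bbbk$ by $\boldsymbol\theta$, all $e^{y_{in}}$, and all $e^{z(\boldsymbol x_i)}$.

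Both activations are rational in $e^y$. We may therefore apply Lemma 4 first to the $y_{in}\in E_0$ and then to the $z(\boldsymbol x_i)$. This gives
$$\nu(\mathbb F)\le(D+1)+2(2D+1)=5D+3.$$

The entries of $\boldsymbol H_L$ and $\partial_{\boldsymbol X}\nabla_{\boldsymbol\theta}L$ lie in $\mathbb F$. Differentiating the equation $\nabla_{\boldsymbol\theta}L=0$ in $\mathbb T$ gives
$$\boldsymbol\theta'=-\boldsymbol H_L^{-1}(\partial_{\boldsymbol X}\nabla_{\boldsymbol\theta}L)\boldsymbol X'\in\mathbb F^D.$$
Thus $\mathbb F$ is closed under differentiation.

Let $a\in\mathbb F$ have level $l\ge2$, and put $g=\log|a|$. Then $\xi\prec g^{1/2}$ and $1/g\prec\xi$. Differentiating these relations by (T1) gives $g^{1/2}\prec g'\prec g^2$. Hence $g'=a'/a\in\mathbb F$ has level $l-1$.

The positive levels of $\mathbb F$ therefore form an initial segment of the positive integers, and none exceeds $5D+3$. Since $\operatorname{tr}(\boldsymbol H_L^2)\in\mathbb F$, Eq. (2) yields
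$$\lambda_{\sup}(\boldsymbol\theta)<\exp_{5D+4}(\xi).\tag{15}$$

*Step 4: transfer to the reals.* The real $\xi$ for which the conclusion of Proposition 7 fails form a definable set. If this set is unbounded, it contains a ray. By (T1), there is then a cube over $\mathbb T$ of side $\xi^{-MI}$, inside $[-\xi,\xi]^{M\times I}$, on which $\Lambda_{\sup}>\exp_{5D+4}(\xi)$ everywhere.

From each coordinate of its center, delete all terms with monomials below $\xi^{-MI-1}$. The resulting point still lies in the cube and has entries in $\Bbbk$. This contradicts Eq. (15). ∎

### H. Proof for Theorem 1

**(i)** Put $n=MI$ and $\xi=\log_{5D+4}t$. Let
$$S_0=\{\boldsymbol X\in[-\xi,\xi]^n:\Lambda_{\sup}(\boldsymbol X)>t\},\qquad S_j=\{\boldsymbol X:\boldsymbol X+[0,\xi^{-n}]\boldsymbol e_j\subset S_{j-1}\},$$
where $\boldsymbol e_1,\dots,\boldsymbol e_n$ are the coordinate vectors. Proposition 7 says that $S_n$ is empty for large $t$.

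These sets form definable families in $\xi$. Hence every line parallel to $\boldsymbol e_j$ meets $S_{j-1}$ in at most $C$ intervals, with $C$ independent of $\xi$. Passing to $S_j$ removes length at most $\xi^{-n}$ from each interval. By Fubini's theorem,
$$\operatorname{vol}(S_0)\le nC\xi^{-n}(2\xi)^{n-1}=O(1/\xi).$$
The density is bounded, and $\Pr(\|\boldsymbol X\|>\xi)\le\mathbb E\|\boldsymbol X\|/\xi$. This proves Eq. (3).

**(ii)** Put $T_1=\log_Kt$. The set $\mathcal X(T_1)$ is a product of parallelepipeds. Five of them have volume proportional to $T_1^{-M}$, and the others are fixed. Its volume is therefore a positive constant times $T_1^{-5M}$.

The sample size satisfies
$$I\ge24(M-1)K+2D_0\ge6(M+2)K+2D_0=2D.$$
By Propositions 4–6, almost every dataset in $\mathcal X(T_1)$ has a nondegenerate local minimum with $\partial^2L/\partial b^2>t$ for some hidden bias $b$. By Appendix A, the same holds for tanh.

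All samples lie in a bounded set independent of $T_1$. A fixed invertible affine map sends this set into $U$. The corresponding linear change of hidden parameters preserves nondegenerate local minima. It also preserves $\partial^2L/\partial b^2$, since varying $b$ still adds a constant to the same preactivation. The lower bound on the density now gives Eq. (4). ∎

### I. Proof for Proposition 8

Take $\boldsymbol X$ uniform on $[0,1]^{M\times I}$. A nonzero polynomial $P$ satisfies $\Pr(|P|<u)=O(u^r)$ for some $r>0$ [22]. Apply this to the denominator of $R$. Since the numerator is bounded, $\Pr(|R|>\xi)=O(\xi^{-r})$.

If the inequality held almost everywhere, we would obtain $\Pr(\Lambda>t)=O((\log_jt)^{-r})$. For $j<K$, this contradicts Eq. (4). ∎
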